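# Minimax Estimation of Robust Copula Dependence with Hidden Deterministic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust copula dependence (RCD) of Ding, Dy, Li and Chang (2017) reports the proportion of a deterministic signal hidden in background noise. Their estimation theorem, which has error $n^{-1/(d+2)}$, requires a density and therefore excludes such signals. We allow an arbitrary signal on an unknown set of box dimension $\gamma<d$, over a background that is $s$-Hölder wherever it lies below a fixed level. We prove that the minimax exponent is

$$\min\left\{\frac{s}{2s+d},\ \frac{(d-\gamma)(s+d)}{d^2+2s(d-\gamma)}\right\}.$$

It is attained from ranks, without knowledge of $\gamma$. Below the critical dimension $d(2s+d)/(3s+d)$, the signal does not affect the rate, and we also determine the exact logarithmic factor. For two variables and a Lipschitz background, the minimax rate is $n^{-1/4}(\log n)^{-3/4}$ if and only if $\gamma\le 8/5$. At this dimension, the kernel plug-in estimator cannot do better than $n^{-1/7}$.

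**Keywords:** dependence measure, copula, equitability, singular component, minimax rate

## 1. Introduction

Filter methods for feature selection order the features by an estimated dependence measure. The ordering is useful when the measure is fair to different kinds of relationships and can be estimated accurately. Reshef et al. (2011) and Kinney and Atwal (2014) studied the first requirement under the name of equitability. Ding et al. (2017) asked that a mixture of a deterministic signal and independent noise receive a score equal to the signal proportion. They showed that RCD, the total variation distance from the copula to independence, has this property. The same quantity appears in Silvey (1964) and Ding and Li (2015).

For the second requirement, Ding et al. (2017) considered copula densities that are Lipschitz wherever they are below a level $M>1$. Mutual information cannot be estimated uniformly over this class. In contrast, their Theorem 6 estimates RCD with error $O(n^{-1/(d+2)})$. Their Theorem 7 gives $O(n^{-2/(d+6)})$ for a nearest-neighbor estimator under a second-derivative bound. Both theorems use observations from the copula itself, and neither comes with a lower bound. Neither covers the mixtures that motivate RCD, since a deterministic signal has no density.

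The closest general theory concerns nonsmooth functionals. In univariate white noise, Lepski et al. (1999) estimated the $L_1$ norm of an $s$-Hölder function at rate $(n\log n)^{-s/(2s+1)}$. Han, Jiao and Mukherjee (2020) proved this rate optimal over Besov balls with finite integrability index and left the Hölder case open. Cai and Low (2011), Jiao et al. (2018), and Han, Jiao, Weissman and Wu (2020) treated normal means, discrete $L_1$ distance, and entropy. These models have no singular component.

Singular signals in uniform clutter have been studied for detection and support recovery (Arias-Castro et al., 2006; Genovese et al., 2012). Liu and Gao (2019) estimated densities under contamination, with an error that depends on the contaminating mass. In our problem the background is unknown, the support of the signal can be rough, and the signal can carry most of the mass.

Our contributions are: (1) the minimax exponent for RCD in the presence of singular signals, with a transition at an explicit dimension; (2) the exact rate below that dimension, which also improves both bounds of Ding et al. (2017) on their own classes; (3) one rank-based estimator that attains the exponent for all signal dimensions; and (4) a proof that the kernel plug-in estimator loses a power of $n$ on rough signals.

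Section 2 defines the model. Section 3 gives the lower bounds, followed by the estimator and its risk bound. Section 4 discusses what remains open. The theorems are proved in the appendices.

## 2. Copulas with Hidden Deterministic Signals

This section defines a family containing both the smooth model and the mixture model.

### 2.1 The Model

Let $d\ge2$, let $I^d=[0,1]^d$, and let $\Pi$ be Lebesgue measure on $I^d$. We observe $n$ independent copies of a vector with continuous marginals and copula $C$, regarded as a probability measure. If $c$ is the density of the absolutely continuous part of $C$, then

$$RCD(C)=\sup_E|C(E)-\Pi(E)|=\int_{I^d}(1-c)_+ .$$

For $s>0$, put $q=\lceil s\rceil-1$. Let $\mathcal H(s,L)$ consist of the functions on $I^d$ whose partial derivatives of orders $1,\dots,q$ are bounded by $L$, and whose derivatives of order $q$ are $(s-q)$-Hölder with constant $L$ in the $l_1$ norm.

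**Definition 1** *Let $s,L,A>0$, $M>1$ and $1\le\gamma<d$. The family $\mathfrak C=\mathfrak C(s,L,M,\gamma,A)$ consists of the copulas*

$$C=\min(g,M)\,\Pi+\nu,$$

*where $0\le g\in\mathcal H(s,L)$ and $\nu$ is a nonnegative measure carried by $\{g\ge M\}\cup S$. Here $S$ is a Borel set that, for every $t\in(0,1]$, can be covered by at most $At^{-\gamma}$ axis-parallel cubes of side $t$.*

The background $g$, the measure $\nu$ and the set $S$ are all unknown. Since $\Pi(S)=0$,

$$RCD(C)=\int_{I^d}(1-g)_+ . \tag{1}$$

### 2.2 Relation to the Earlier Models

Taking $g=1-p$ gives every mixture $pC_s+(1-p)\Pi$ whose signal $C_s$ is carried by such a set $S$. On the copula scale, finite unions of rectifiable curves satisfy the covering condition with $\gamma=1$. Planar graphs of $H$-Hölder functions satisfy it with $\gamma=2-H$.

The family also contains the classes of Ding et al. (2017). As in their Appendix A, we take the densities in those classes to be continuous.

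**Lemma 2** *Suppose $C$ has a density $c$ that is continuous on the open cube and $L$-Lipschitz on $\{c<M\}$. Then $C$ satisfies Definition 1 with $s=1$ and $S=\emptyset$. If $c$ also has bounded continuous second derivatives on $\{c<M\}$, then it satisfies the definition with $s=2$, any level $M'\in(1,M)$, and a Hölder constant determined by these bounds and levels.*

**Proof** For the first claim, take $g=\min(c,M)$ and $\nu=(c-M)_+\Pi$. To compare a point of $\{c<M\}$ with a point outside it, stop the segment between them where $c$ first reaches $M$. This shows that $g$ is $L$-Lipschitz. For the second claim, take $g=\chi(c)$, where $\chi$ is smooth and nondecreasing, is the identity on $[0,M']$, and is constant beyond $(M'+M)/2$. ∎

## 3. Minimax Estimation Errors

We now bound the minimax risk

$$\mathcal R_n=\inf_{\widehat T}\sup_{C\in\mathfrak C}E|\widehat T-RCD(C)|.$$

The lower bounds hold with known marginals, and the upper bound uses only ranks. Write $\ell=\log n$, $\kappa=d-\gamma$, and

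$$\alpha=\frac{s}{2s+d},\qquad \beta=\beta(\kappa)=\frac{\kappa(s+d)}{d^2+2s\kappa},\qquad \psi_n=n^{-\alpha}\ell^{\alpha-1}.$$

The function $\beta$ is increasing and equals $\alpha$ at $\kappa_*=sd/(3s+d)<d/3$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to all sufficiently large $n$, with constants depending only on the parameters of the family.

### 3.1 Lower Bounds for All Estimators and for the Plug-in Estimator

**Theorem 3** *If $A\ge2+d3^d$, then*

$$\mathcal R_n\gtrsim\psi_n+(n\ell^4)^{-\beta}.$$

*The bound $\psi_n$ holds for every $A$, already over the subfamily with $\nu=0$ and $g<M$.*

The proof is in Appendix A. The first term uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). For the second, we lower the background in a small region and replace the lost mass by many small random fractal copulas. Their weights are chosen so that the sample does not reveal the exchange.

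**Theorem 4** *Let $0<\kappa<1$ and $A\ge2^d$. Let $\hat c$ be the kernel density estimator based on observations from $C$. Assume that its kernel is a bounded probability density supported in the unit ball, and that its nonrandom bandwidth satisfies $h\to0$ and $nh^d\to\infty$. Then, with a constant also depending on the kernel,*

$$\sup_{C\in\mathfrak C}E\left|\int_{I^d}(1-\hat c)_+-RCD(C)\right|\gtrsim n^{-\kappa/(2\kappa+d)} .$$

The proof is in Appendix B. This is the estimator analyzed in the proof of Theorem 6 of Ding et al. (2017). The exponent $\kappa/(2\kappa+d)$ is smaller than $\min(\alpha,\beta)$ whenever $\kappa<s$.

### 3.2 The Estimation of RCD from Ranks

**Theorem 5** *There is a rank-based estimator, depending only on $(d,s,L,M)$, such that for every $\gamma\in[1,d)$ and $A>0$,*

$$\sup_{C\in\mathfrak C}E|\widehat{RCD}-RCD(C)|\lesssim\psi_n+(n\ell^3)^{-\beta}.$$

The proof is in Appendix C. Comparing Theorems 3 and 5 gives the transition.

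**Corollary 6** *Let $A\ge2+d3^d$ and $\gamma_*=d(2s+d)/(3s+d)$.*

- *If $\gamma<\gamma_*$, or if $\gamma=\gamma_*$ and $2s\ge d$, then $\mathcal R_n\asymp\psi_n$.*
- *If $\gamma>\gamma_*$, then $(n\ell^4)^{-\beta}\lesssim\mathcal R_n\lesssim(n\ell^3)^{-\beta}$, and $\beta<\alpha$.*

For $d=2$, the comparison with the earlier bounds is as follows.

| Background | Singular signal | Ding et al. (2017) | Minimax rate |
|---|---|---|---|
| Lipschitz | none | $O(n^{-1/4})$ | $n^{-1/4}\ell^{-3/4}$ |
| Two derivatives | none | $O(n^{-1/4})$ | $n^{-1/3}\ell^{-2/3}$ |
| Lipschitz | $\gamma\le8/5$ | not covered | $n^{-1/4}\ell^{-3/4}$ |
| Lipschitz | $\gamma>8/5$ | not covered | $n^{-3(2-\gamma)/(8-2\gamma)}$, up to logarithms |

The estimator first fits the background from below, using the fact that the signal can only add mass. It then corrects the bias caused by the corner of $(1-g)_+$.

Several ingredients are borrowed. Polynomial envelopes come from frontier estimation (Hall et al., 1998; Jirak et al., 2014). Test (3) below adapts the Chebyshev statistic that Carpentier et al. (2021) introduced for one-sided Gaussian contamination. Trigonometric bias correction goes back to Lepski et al. (1999), and unbiased estimates of powers of kernel averages appear in Han, Jiao, Weissman and Wu (2020). We apply the correction across several scales, with a separate degree at each scale.

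Let $h$ be the largest power of $1/2$ not exceeding $(\ell/n)^{1/(2s+d)}$. Set

$$m=\lfloor n/5\rfloor,\qquad K=\lceil c_0\ell\rceil,\qquad \tau=n^\epsilon h^s,\qquad M_k=1+k(M-1)/5\quad(1\le k\le4).$$

The constants $\epsilon,c_0,\dots,c_3$ and a power of two $B$ are fixed in Appendix C. Write $f_Q$ for the average of a function $f$ over a cube $Q$, and $[x]_a$ for the projection of $x$ onto $[-a,a]$.

**Step 1: ranks.** Reserve $m$ observations. Replace each coordinate of every other observation by the number of reserved values below it, divided by $m+1$. From the resulting points $V\in[0,1)^d$, take two disjoint batches with independent Poisson$(m)$ sizes. Return zero if there are too few observations.

**Step 2: the background.** Let $b_0$ be the largest power of $1/2$ with $b_0^s\le\ell^{-3}$. Put $b_j=2^{-j}b_0$ for $0\le j\le J$, where $b_J=h$. Level $j$ is *coarse* if $b_j^s\ge\tau$, and *fine* otherwise. At coarse levels, let $r_j$ be the largest power of $1/2$ not exceeding $(n\ell^3b_j^{2s})^{-1/d}$. At fine levels, let $r_j=h/B$.

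Dyadic cubes of side $b_j$ are called *windows*, and those of side $r_j$ are called *cells*. Let $N_Q$ be the number of first-batch points in a cell $Q$. Put $\Lambda=mr_j^d$ and $\lambda=(K\Lambda)^{-1/2}$, and expand the Chebyshev polynomial as $T_K(2x-1)=\sum_{k=0}^Ke_kx^k$.

On a window $W$, consider the polynomials of degree at most $q$ with values in $[-1,M]$ and oscillation at most $(M_3-M_2)/2$. The *candidates* form a $1/n$-net of this set in the supremum norm, of size $n^{O(1)}$. A candidate $P$ is *accepted* if

$$P_Q\le N_Q/\Lambda+c_1\sqrt{\ell/\Lambda}\quad\text{for all cells }Q\subset W \tag{2}$$

and, at coarse levels, also

$$\operatorname{avg}_{Q\subset W}\widehat F_Q\le2,\qquad \widehat F_Q=\sum_{k=0}^Ke_k(1-k\lambda)^{N_Q}\exp(k\lambda\Lambda P_Q). \tag{3}$$

Let $\widehat P$ maximize $P_W$ among accepted candidates, or be zero if there are none. Set $G_j=\min(\widehat P,M_2)$ on $W$. Combine the levels by

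$$\tilde g_0=G_0,\qquad \tilde g_j=\tilde g_{j-1}+[G_j-\tilde g_{j-1}]_{c_2b_j^s},\qquad \tilde g=\tilde g_J. \tag{4}$$

**Step 3: bias correction.** Put $\delta=c_3h^s$ and $h_j=2^{-j}h$ for $0\le j\le J'=\lceil s^{-1}\log_2K\rceil$. Fix $z$, and divide the dyadic cube of side $h_j$ containing $z$ into $B^d$ equal subcubes $Q$. Choose uniformly bounded weights satisfying $\sum_Qw_Q(z)P_Q=P(z)$ for all polynomials of degree at most $q$. Set

$$\mathcal K_j=\sum_Qw_Q(z)\frac{1_Q}{\Pi(Q)},\qquad \mathcal K_{-1}=0,\qquad \varphi_j=\frac{\mathcal K_j-\mathcal K_{j-1}}{\delta}.$$

Taking the product over the second batch, define coefficients $\Psi_k$, indexed by $k=(k_0,\dots,k_{J'})$, through

$$\Psi(t)=e^{-t_0\tilde g(z)/\delta}\prod_V\Big(1+\frac1m\sum_jt_j\varphi_j(V)\Big)=\sum_k\Psi_kt^k.$$

For integers $|\omega|\le K$, let

$$\widehat E_\omega=\sum_{k:\ k_j\le K_j\ \forall j}\Psi_k(\mathrm i\omega)^{|k|},\qquad K_j=\lceil8K2^{-js}+3\log K\rceil .$$

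Restrict the function

$$f^z(y)=\delta^{-1}\{(1-\tilde g(z)-\delta y)_+-(1-\tilde g(z))_+\}$$

to $[-\pi/2,\pi/2]$, and extend it by reflection to a $2\pi$-periodic, 1-Lipschitz function. By Jackson's theorem, convolution with a Jackson kernel gives a polynomial $\sum_{|\omega|\le K}a_\omega e^{\mathrm i\omega y}$ within $O(1/K)$ of $f^z$, with $|a_\omega|\le\pi/2$. Define

$$\Gamma(z)=1\{\tilde g(z)\le M_1\}\,\delta\operatorname{Re}\sum_{|\omega|\le K}a_\omega\widehat E_\omega .$$

The estimator $\widehat{RCD}$ is the projection onto $[0,1]$ of

$$\int_{I^d}\big\{(1-\tilde g(z))_++[\Gamma(z)]_\tau\big\}\,dz. \tag{5}$$

Averaging over the two Poisson sizes removes the randomization without increasing the risk.

## 4. Conclusions and Discussions

RCD can be estimated uniformly in the mixture model for which it was designed, provided the signal satisfies a covering bound. Below the critical dimension, neither the signal nor the unknown marginals change the minimax rate. For two variables, $\gamma_*>4/3$ for every $s$, so lines, circles, crosses and sinusoids all fall in this range. Above the critical dimension, separating the signal from the background is the dominant source of error.

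Three limitations remain. For $\gamma>\gamma_*$, and for $\gamma=\gamma_*$ with $2s<d$, our bounds differ by a factor of at most order $(\log n)^\beta$, where $\beta<1/2$. The estimator adapts to $\gamma$ and $A$ but uses $s$, $L$ and $M$. Finally, the results are asymptotic, and we make no claim about performance at practical sample sizes.

## Appendix A. Proof of Theorem 3

We use two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). Suppose two priors give probability $1-o(1)$ to subsets of $\mathfrak C$ on which $RCD\le x$ and $RCD\ge x+\Delta$, respectively. If the mixed laws of the sample are at total variation distance $o(1)$, then $\mathcal R_n\gtrsim\Delta$. Indeed, an estimator with risk $o(\Delta)$ would distinguish them by thresholding at $x+\Delta/2$.

In this appendix, $K=2\lceil4\ell\rceil$, and $\|\cdot\|$ is the total variation norm.

### A.1 Two Comparison Tools

For a probability measure $C_0$ and a signed measure $\eta$ of total mass zero, define $H_k$ by

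$$(C_0+x\eta)^{\otimes n}=\sum_{k=0}^nx^kH_k(\eta).$$

Suppose $\eta$ is random with a uniformly bounded density $f$ relative to $C_0$. Let $f'$ be an independent copy of $f$. The functions $E\prod_{i\in U}f(z_i)$, for distinct $U\subset\{1,\dots,n\}$, are orthogonal in $L_2(C_0^{\otimes n})$. By the Cauchy–Schwarz inequality,

$$\|EH_k(\eta)\|^2\le\binom nkE\Big(\int ff'\,dC_0\Big)^k. \tag{6}$$

The second tool is a Lindeberg replacement argument. For $\xi$ of total mass zero, let $\mathsf P(\xi)$ be the $n$-fold product of the normalized positive part of $C_0+\xi$.

**Lemma 7** *Let $\xi_{j,i}$, for $j=0,1$ and $i\le R$, be independent random signed measures of mass zero, with $C_0+2\xi_{j,i}\ge0$. Put $\zeta_i=\sum_{i'<i}\xi_{1,i'}+\sum_{i'>i}\xi_{0,i'}$. Suppose that for each $i$, the inequality $C_0+2\zeta_i\ge0$ fails with probability at most $p_0$. Then*

$$\Big\|E\mathsf P\Big(\sum_i\xi_{1,i}\Big)-E\mathsf P\Big(\sum_i\xi_{0,i}\Big)\Big\|\le\sum_i\big\{d_i+2np_0E\|\xi_{1,i}-\xi_{0,i}\|\big\},$$

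*where $d_i=\|E(C_0+2\xi_{1,i})^{\otimes n}-E(C_0+2\xi_{0,i})^{\otimes n}\|$.*

**Proof** Replace one summand at a time, and condition on $\zeta_i$. Suppose $C_0+2\zeta_i\ge0$. Given a sample from $C_0+2\xi_{j,i}$, replace each point with probability $1/2$ by a draw from $C_0+2\zeta_i$. The result is a sample from $C_0+\zeta_i+\xi_{j,i}$. This operation does not depend on $j$ or $\xi_{j,i}$, so the conditional distance is at most $d_i$.

On the complementary event, use $\|\mathsf P(\xi)-\mathsf P(\xi')\|\le2n\|\xi-\xi'\|$. This holds because taking positive parts is a contraction and both normalizing masses are at least one. ∎

### A.2 The Smooth Term

Take $C_0=\Pi$ and $h=1/\lceil(n/\ell)^{1/(2s+d)}\rceil$. Divide $I^d$ into $R=h^{-d}$ cubes with lower corners $z_i$. Let $\phi(z)=\prod_k\phi_0(z_k)$, where $0\ne\phi_0\in C_c^\infty(0,1)$, $\int\phi_0=0$ and $|\phi_0|\le1$.

There are probability laws $\pi_0,\pi_1$ on $[-1,1]$ with the same first $K$ moments and with $\int|x|\,d(\pi_1-\pi_0)\gtrsim1/K$. This is Lemma 1 of Cai and Low (2011), together with Bernstein's theorem that the best degree-$K$ approximation error of $|x|$ has order $1/K$.

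Let $\xi_{j,i}$ have density $ah^s\theta_{j,i}\phi((z-z_i)/h)$, with independent $\theta_{j,i}\sim\pi_j$. For a small constant $a\le1/2$, the measure $\Pi+\sum_i\xi_{j,i}$ is a copula whose density is in $\mathcal H(s,L)$ and below $M$. Since $nh^{2s+d}\le\ell$, moment matching and (6) give

$$d_i\le2\sum_{k>K}(\ell^k/k!)^{1/2}\le2\sum_{k>K}e^{-k/2}\lesssim n^{-4}.$$

By Lemma 7 with $p_0=0$, the mixed laws are at distance $o(1)$.

The value of RCD is $\frac12ah^s\|\phi\|_1R^{-1}\sum_i|\theta_{j,i}|$. Its two means differ by at least a constant times $h^s/K$. Its standard deviation is $O(h^{s+d/2})=o(h^s/K)$. Therefore $\mathcal R_n\gtrsim h^s/K\asymp\psi_n$.

### A.3 A Random Fractal Copula

The following construction is a multiplicative cascade (Kahane and Peyrière, 1976) arranged to have uniform marginals. Deterministic fractal copulas were constructed by Fredricks et al. (2005).

For $0<\kappa<d/2$, put $k_j=(d-1)\lceil j\kappa/(d-1)\rceil$. Start from $I^d$ and subdivide dyadically. If $k_{j+1}=k_j$, retain all children of each retained cube of generation $j$. Otherwise retain one of its $2^{d-1}$ pairs of opposite children, chosen uniformly and independently in each cube.

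Let $\sigma_j$ be the uniform law on the retained cubes of generation $j$. There are $2^{dj-k_j}$ of them, and the density on them is $2^{k_j}$. Each step preserves all marginals and the masses of earlier cubes. Hence $\sigma_j$ converges weakly to a copula $\sigma$ with $E\sigma=\Pi$.

Since $j\kappa\le k_j\le j\kappa+d-1$, the support of $\sigma$ can be covered by $2^dt^{-\gamma}$ cubes of side $t$. Also, every cube of side $t$ has $\sigma$-mass $O(t^\gamma)$.

**Lemma 8** *Let $Z_j$ be the integral of the product of the densities of $\sigma_j$ and an independent copy. There is $t_*\in(0,1]$ such that $Ee^{t_*Z_j}\le e^2$ for all $j$.*

**Proof** Each cube retained by both copies contributes $v_j=2^{2k_j-dj}$ to $Z_j$. These numbers are summable because $2\kappa<d$. At a thinning step, the contributions are multiplied by independent variables of mean one, with values in $\{0,2^{d-1}\}$. At other steps they are unchanged. Hoeffding's lemma gives

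$$E[e^{tZ_{j+1}}\mid\text{generation }j]\le\exp\{t(1+4^dtv_j)Z_j\}.$$

Choose $t_*$ with $2\cdot4^dt_*\sum_jv_j\le\log2$. When we iterate backwards from $t_*$, the parameter never exceeds $2t_*$. Since $Z_0=1$, the claim follows. ∎

### A.4 The Singular Term

We may assume $\kappa\le\kappa_*$, since otherwise $\psi_n$ dominates. For a small constant $a\le\sqrt{t_*}/4$, set

$$r=(nK^4)^{-d/(d^2+2s\kappa)},\qquad \rho=r^{\kappa/d},\qquad N=r^{-\gamma},\qquad u=a\sqrt{r^d/n}.$$

Then $r\le\rho$, $N\le n$, $u/r\le n^{-1/2}$, and

$$\Delta:=uNK^{-2}=a\rho^{s+d}\asymp(n\ell^4)^{-\beta}. \tag{7}$$

**Weights.** By Markov's polynomial inequality, $|P'(0)|\le2K^2\sup_{[0,1]}|P|$ for polynomials of degree at most $K$. The Hahn–Banach and Riesz theorems represent $P\mapsto P'(0)$ by a signed measure of mass zero and norm at most $2K^2$. Divide its positive and negative parts by $K^2$, and add the same atom at zero to each. This gives probability laws $\pi_1,\pi_0$ on $[0,1]$ with

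$$\int w^k\,d(\pi_1-\pi_0)=K^{-2}1\{k=1\},\qquad0\le k\le K. \tag{8}$$

**One perturbation.** Let $Y=(1,\dots,d)/(d+1)+\rho Y^0$, where $Y^0$ is independent of $\sigma$ and has a fixed smooth density compactly supported in $(0,1)^d$. Map $\sigma$ by $z\mapsto Y+rz$. Let $\bar\sigma$ be the average of the images of this measure under the $d$ cyclic permutations of the coordinates. These images lie in $d$ disjoint fixed cubes of side $2\rho$.

Every marginal of $\bar\sigma$ has density

$$\mu_Y=(dr)^{-1}\sum_{k=1}^d1_{[Y_k,Y_k+r]},$$

and these intervals are disjoint. Let $D_Y$ be the measure on the main diagonal with marginal density $\mu_Y$. Then $\eta=\bar\sigma-D_Y$ has zero marginals. Since $E\sigma=\Pi$, the measure $E\bar\sigma$ has a smooth density $\chi$ whose derivatives of order $k\ge0$ are $O(\rho^{-d-k})$.

Take $C_0=(\Pi+D)/2$, where $D$ is the uniform law on the diagonal. Condition on $Y$, and temporarily replace $\sigma$ by $\sigma_j$. The inner product in (6) is then

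$$\frac2d(r^{-d}Z_j+r^{-1})\le r^{-d}(Z_j+1).$$

Lemma 8 and the inequality $x^k/k!\le t_*^{-k}e^{t_*x}$ give

$$\|E[H_k(\eta)\mid Y]\|^2\le e^3\{n/(t_*r^d)\}^k.$$

The signed measures on the left converge weakly as $j\to\infty$, and the norm is weakly lower semicontinuous. Thus the bound also holds for $\sigma$. Averaging over $Y$ yields

$$(2u)^k\|EH_k(\eta)\|\le5\cdot2^{-k}. \tag{9}$$

**The priors.** Let $R$ be a large integer and $p=N/R$. For $j=0,1$, let $\xi_{j,1},\dots,\xi_{j,R}$ be independent copies of

$$u\{\iota w\eta-jpK^{-2}E\eta\},$$

where $\iota\sim\text{Bernoulli}(p)$, $w\sim\pi_j$ and $\eta$ are independent. Call a summand *active* if $\iota=1$. The $j$th prior is the law of the normalized positive part of $C_0+\sum_i\xi_{j,i}$.

We first check positivity. Let $\zeta$ be a sum of at most $R$ independent summands of either type. Off the diagonal, the negative part of $2\zeta$ has density at most $2\Delta\chi=O(\rho^s)$. On the diagonal, each active summand contributes a negative density of size at most $u/r$ relative to $D$. In particular, $C_0+2\xi_{j,i}\ge0$ always.

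Cover $[0,1]$ by $\lceil1/r\rceil$ intervals of length $r$. For one such interval, let $X$ count the active summands whose $\mu_Y$ is nonzero somewhere in it. This count is binomial, with $EX\lesssim Nr/\rho$. Since $uN/\rho=aK^2\rho^{s+d-1}\to0$, we have $EX=o(r/u)$. Therefore

$$\Pr\{X>r/(2u)\}\le\exp\{(e-1)EX-r/(2u)\}\le e^{-\sqrt n/4}.$$

It follows that $C_0+2\zeta\ge0$ except with probability at most $p_0=ne^{-\sqrt n/4}$.

**Distance between the mixed laws.** For fixed $n$, expansion in $p$ gives

$$E(C_0+2\xi_{j,i})^{\otimes n}=C_0^{\otimes n}+p\Big\{\sum_{k\ge1}(2u)^k\Big(\int w^kd\pi_j\Big)EH_k(\eta)-2juK^{-2}EH_1(\eta)\Big\}+O(p^2).$$

The remainder is measured in total variation, with a constant that may depend on $n$ but not on $R$. By (8), all terms with $k\le K$ cancel between $j=0$ and $j=1$. By (9),

$$\sum_id_i\le5N2^{-K}+O(N^2/R).$$

This is $o(1)$ if $R=R(n)$ is large enough. Moreover, $\sum_iE\|\xi_{1,i}-\xi_{0,i}\|\le6uN=o(1)$. Lemma 7 shows that the mixed laws are at distance $o(1)$.

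**Membership and separation.** With probability $1-o(1)$, the measure $C_0+\sum_i\xi_{j,i}$ is nonnegative and has at most $2N$ active summands. It is then a copula. Its absolutely continuous part has density

$$g_j=\tfrac12-j\Delta\chi,$$

which belongs to $\mathcal H(s,L)$ for small $a$, by (7).

Its singular part lies on the diagonal and the active fractals. The diagonal needs at most $2t^{-\gamma}$ cubes of side $t$. For $t\ge r$, the fractals need at most $d(1+2\rho/t)^d\le d3^dt^{-\gamma}$ cubes, because $\rho^d=r^\kappa\le t^\kappa$. For $t<r$, they need at most $2Nd\,2^d(r/t)^\gamma\le d3^dt^{-\gamma}$ cubes.

Thus the copula belongs to $\mathfrak C$. By (1), its RCD is exactly $\frac12+j\Delta$. Together with (7), this completes the proof. ∎

## Appendix B. Proof of Theorem 4

Let $\varrho$ be the maximal risk and $I_h=[h,1-h]^d$. Under $\Pi$, for $z\in I_h$, the centered variable $\hat c(z)-1$ has variance of order $(nh^d)^{-1}$ and fourth moment $O((nh^d)^{-2})$. Hölder's inequality gives $E(1-\hat c(z))_+\gtrsim(nh^d)^{-1/2}$. Hence $\varrho\gtrsim(nh^d)^{-1/2}$.

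Next take $C=(\Pi+\sigma)/2$, for any realization $\sigma$ from Appendix A.3. It belongs to $\mathfrak C$ and has RCD equal to $1/2$. Let $f$ be the kernel smoothing of $\sigma$. Then $f\lesssim h^{-\kappa}$ and $\int_{I_h}f\ge1-4dh$, so $\int_{I_h}\min(f,1)\gtrsim h^\kappa$. On $I_h$,

$$(1-E\hat c)_+=\tfrac12-\tfrac12\min(f,1).$$

The complement of $I_h$ has volume $O(h)=o(h^\kappa)$. Also, $E\int|\hat c-E\hat c|\le(\int\operatorname{Var}\hat c)^{1/2}\lesssim(nh^d)^{-1/2}$. Therefore $h^\kappa\lesssim\varrho+(nh^d)^{-1/2}\lesssim\varrho$, and

$$\varrho\gtrsim\max\{h^\kappa,(nh^d)^{-1/2}\}\ge n^{-\kappa/(2\kappa+d)}.\qquad∎$$

## Appendix C. Proof of Theorem 5

The families increase with $\gamma$, and $\beta(d/3)>\alpha$. We may therefore assume $\kappa\le d/3$. With $\kappa_0=\kappa_*/2$, fix

$$0<\epsilon<\min\{\kappa_0/(2s+d),\ \alpha-\beta(\kappa_0)\}.$$

Considering $\kappa\ge\kappa_0$ and $\kappa<\kappa_0$ separately gives

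$$\ell\tau h^\kappa\lesssim\psi_n+(n\ell^3)^{-\beta}. \tag{10}$$

By equivalence of norms, there is $\vartheta=\vartheta(d,q)\in(0,1/3]$ such that every polynomial $P$ of degree at most $q$ on a cube $W$ satisfies

$$P_W\ge0\quad\Longrightarrow\quad(P_+)_W\ge3\vartheta\sup_W|P|. \tag{11}$$

Choose $B$ so that every polynomial of degree at most $q$ oscillates by at most $\vartheta\sup_W|P|$ on each of the $B^d$ equal subcubes of $W$. The map $P\mapsto(P_Q)_Q$ is then injective. Rescaling a fixed left inverse supplies the weights of Step 3.

The other constants are chosen in the order $c_1,c_0,c_2,c_3$. The implied constants in Lemmas 9–12 and in (16) do not depend on $A$ or $\gamma$. The probability of running out of observations is exponentially small, so we analyze the procedure with an unlimited supply.

### C.1 Cells Defined by Ranks

We may assume uniform marginals. Given the reserved observations, let $\widetilde C$ be the law of $V$, and put $p_Q=\widetilde C(Q)/\Pi(Q)$. The preimage of a dyadic cube $Q$ under the rank map is a box $Q'$.

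Call $Q$ *clean* if $Q'\cap S=\emptyset$, and *dirty* otherwise. Call it *low* if $g\le M_4$ on $Q$. Set

$$e(r)=\sqrt{\ell/(nr)}+(\ell/n)^{\min(s,1)/2}.$$

**Lemma 9** *With probability $1-O(1/n)$, the following hold at all dyadic scales $r\ge n^{-1/d}$. At most $4^dAr^{-\gamma}$ cubes are dirty. Every cube satisfies $p_Q\ge(\min(g,M))_Q-O(e(r))$. Every clean low cube satisfies $|p_Q-g_Q|\lesssim e(r)$.*

**Proof** In one coordinate, let $U_{(i)}$ be the reserved order statistics, with $U_{(0)}=0$ and $U_{(m+1)}=1$. The preimage of $[x,y)$ has endpoints $U_{(\lceil(m+1)x\rceil)}$ and $U_{(\lceil(m+1)y\rceil)}$.

The difference $U_{(i+k)}-U_{(i)}$ has the law of $U_{(k)}$. By the binomial Bernstein inequality and a union bound, all these differences equal $k/(m+1)+O((\sqrt{k\ell}+\ell)/m)$ with the stated probability.

Thus every side of $Q'$ has length $r\{1+O(\sqrt{\ell/(nr)})\}\ge r/2$. A cube of side $r$ meets at most $4^d$ such boxes, which proves the first claim.

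The coordinatewise affine map from $Q$ to $Q'$ moves points by $O(\sqrt{\ell/n})$. Hence

$$r^{-d}\int_{Q'}\min(g,M)=(\min(g,M))_Q+O(e(r)).$$

Finally, $\nu(Q')\ge0$. If $Q$ is clean and low, then $g<M$ on $Q'$ and $\nu(Q')=0$. ∎

Condition on this event. At every level of Step 2, we have $n^{-1/d}\le r_j\le h/B$ and $\Lambda\gtrsim\ell^3$. Also $e(r_j)=o(b_j^s)$ uniformly in $j$. Indeed, the first term of $e(r_j)$ is $O(h^{(d-1)/2}\ell^2b_j^s)$, and $\min(s,1)/2>\alpha$.

### C.2 The Acceptance Test

**Lemma 10** *With probability $1-O(1/n)$, the following hold for all levels, windows and candidates. If $P_Q\le p_Q$ for all cells of $W$, then $P$ is accepted. If $P$ is accepted, then*

$$\operatorname{avg}_{Q\subset W}(P_Q-p_Q)_+\lesssim b_j^s. \tag{12}$$

**Proof** At each level, the counts are independent Poisson variables with means $\Lambda p_Q$. There are $O(n\ell)$ cells in total. For large $c_1$, Bernstein's inequality, with stochastic monotonicity when $p_Q>M$, gives

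$$|\min(N_Q/\Lambda,M)-\min(p_Q,M)|\le c_1\sqrt{\ell/\Lambda}$$

simultaneously, with probability $1-O(1/n)$. Since $P\le M$, the inequalities $P_Q\le p_Q$ then imply (2). In turn, (2) implies

$$P_Q\le p_Q+2c_1\sqrt{\ell/\Lambda}\quad\text{for all }Q\subset W. \tag{13}$$

This proves the lemma at fine levels, where $\sqrt{\ell/\Lambda}\asymp h^s$.

At a coarse level, put $F(y)=T_K(2e^{-\lambda\Lambda y}-1)$. The Poisson generating function gives $E\widehat F_Q=F(p_Q-P_Q)$. We have $|T_K|\le1$ on $[-1,1]$ and $T_K(1+x)\ge1+K^2x$ for $x\ge0$. Therefore

$$F(y)\le1\quad(y\ge0),\qquad F(y)\ge-1+2K^{3/2}\Lambda^{1/2}(-y)_+\quad(y\in\mathbb R). \tag{14}$$

Fix a candidate satisfying (13) and a constant $v\ge2$. For $x=k\lambda\le\sqrt{K/\Lambda}=o(1)$,

$$(1-x)^v-1\le-vx+v^2x^2/2\le0.$$

The generating function, (13) and $P_Q\le M$ now yield

$$E\{(1-x)^{N_Q}e^{x\Lambda P_Q}\}^v\le\exp\{2c_1v\sqrt{K\ell}+v^2KM/2\}.$$

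The coefficients $e_k$ alternate in sign, so $\sum_k|e_k|=T_K(3)\le6^K$. Consequently,

$$\|\widehat F_Q\|_{L_v}\le6^K\exp\{2c_1\sqrt{K\ell}+vKM/2\}\le n^{\epsilon d/(4s)}$$

if $c_0$ is small enough in terms of $v$.

A coarse window has at least $n^{\epsilon d/s}$ cells. By the Marcinkiewicz–Zygmund and Markov inequalities, the average in (3) is within one of its mean except with probability $O(n^{-v\epsilon d/(4s)})$. There are polynomially many windows and candidates. Choose $v$ large enough for a union bound, and then choose $c_0$.

The first part of (14) now proves the acceptance claim. An accepted candidate has $\operatorname{avg}_QF(p_Q-P_Q)\le3$. The second part of (14) proves (12), because $K^{3/2}\Lambda^{1/2}\asymp b_j^{-s}$. ∎

### C.3 The Background Estimate

Condition also on the event of Lemma 10, and put $g_*=\min(g,M_2)$. A window is *good* if at most a fraction $\vartheta$ of its cells are dirty, and *bad* otherwise.

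**Lemma 11** *On every good window of level $j$, $|G_j-g_*|\lesssim b_j^s$.*

**Proof** If $g>M_3$ throughout $W$, a candidate within $1/n$ of the constant $M_3-2b_j^s$ is accepted. Thus $\widehat P_W\ge M_3-3b_j^s$. The oscillation restriction gives $\widehat P\ge M_2$, so $G_j=g_*$.

Otherwise $W$ is low, since $b_0\to0$. Lowering a Taylor polynomial of $g$ and passing to the net gives a candidate $P^0$ with

$$b_j^s\le g-P^0\lesssim b_j^s\quad\text{on }W.$$

By Lemmas 9 and 10, it is accepted. Hence $H=\widehat P-P^0$ has $H_W\ge0$.

On clean cells, $H_Q\le(\widehat P_Q-p_Q)_++O(b_j^s)$. Dirty cells contribute at most $\vartheta\sup_W|H|$ to $\operatorname{avg}_Q(H_Q)_+$. Replacing $H$ by its cell averages costs at most the same amount. By (11) and (12),

$$3\vartheta\sup_W|H|\le(H_+)_W\le O(b_j^s)+2\vartheta\sup_W|H|.$$

Thus $\sup_W|H|\lesssim b_j^s$, as required. ∎

Let $\mathcal B_j$ be the union of the bad windows of level $j$. By Lemma 9,

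$$\Pi(\mathcal B_j)\le\vartheta^{-1}4^dAr_j^\kappa. \tag{15}$$

In particular, $\mathcal B_j$ is empty when this bound is smaller than $b_j^d$. This is the case at level zero for large $n$.

Choose $c_2$ so that (4) does not truncate as long as all windows containing $z$ have been good. If the first bad level is $j$, all changes from that level onward sum to $O(b_j^s)$. Therefore

$$|\tilde g-g_*|\lesssim h^s+\sum_jb_j^s1_{\mathcal B_j}. \tag{16}$$

At a coarse level, (15) shows that $\mathcal B_j$ is empty unless

$$b_j\lesssim b_*:=(n\ell^3)^{-\kappa/(d^2+2s\kappa)}.$$

At such levels, $b_j^sr_j^\kappa\asymp b_j^{s(1-2\kappa/d)}(n\ell^3)^{-\kappa/d}$, and the exponent of $b_j$ is positive. Summing geometric series over the coarse and fine levels gives

$$\sum_jb_j^s\Pi(\mathcal B_j)\lesssim b_*^{s+d}+\tau h^\kappa=(n\ell^3)^{-\beta}+\tau h^\kappa. \tag{17}$$

### C.4 The Bias Correction

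Call $z$ *regular* if it lies in no $\mathcal B_j$ and its dyadic cube of side $h$ is clean. The other points have total volume $O(\ell h^\kappa)$. Expectations below are over the second batch.

**Lemma 12** *At every regular point,*

$$\big|(1-\tilde g(z))_++E[\Gamma(z)]_\tau-(1-g(z))_+\big|\lesssim h^s/\ell.$$

**Proof** By (16), $|\tilde g(z)-g_*(z)|\lesssim h^s$. If $\tilde g(z)>M_1$, all three terms vanish. Otherwise $g(z)=g_*(z)$, and the cube of side $h$ containing $z$ is clean and low.

For $j\le J'$, the ratio $h/h_j$ is bounded by a power of $\ell$, so $e(h_j/B)=o(h_j^s)$. Lemma 9 and polynomial reproduction give

$$\Big|\int\mathcal K_j\,d\widetilde C-g(z)\Big|\lesssim h_j^s,\qquad \int\mathcal K_j^2\,d\widetilde C\lesssim h_j^{-d}.$$

Put $y=(g(z)-\tilde g(z))/\delta$ and $\theta_j=\int\varphi_j\,d\widetilde C-1\{j=0\}\tilde g(z)/\delta$. For sufficiently large $c_3\ge1$,

$$|y|\le1,\qquad|\theta_j|\le2^{-js},\qquad\Big|y-\sum_j\theta_j\Big|\le\frac1K,\qquad\frac1m\int\varphi_j^2\,d\widetilde C\lesssim\frac{2^{jd}}{\ell}. \tag{18}$$

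The last implied constant is independent of $c_0$ and $c_3$. The Poisson product formula gives, for complex $t$,

$$E\Psi(t)=e^{\sum_jt_j\theta_j},\qquad E|\Psi(t)|^2=\exp\Big\{2\operatorname{Re}\sum_jt_j\theta_j+\frac1m\int\Big|\sum_jt_j\varphi_j\Big|^2d\widetilde C\Big\}. \tag{19}$$

The first identity implies

$$E\widehat E_\omega=\prod_{j=0}^{J'}\sum_{k=0}^{K_j}\frac{(\mathrm i\omega\theta_j)^k}{k!}.$$

Since $K_j\ge8|\omega\theta_j|$, each factor is within $e^{-K_j}\le K^{-3}$ of $e^{\mathrm i\omega\theta_j}$. There are $O(\log K)$ factors, so the product is within $K^{-2}$ of $e^{\mathrm i\omega\sum_j\theta_j}$. Summing over $\omega$, and using Jackson's bound and (18), gives

$$|E\Gamma(z)-\delta f^z(y)|\lesssim\delta/K. \tag{20}$$

For the second moment, consider the circles $|t_j|=K2^{-jd}$. We may take $c_0<1$, so that $K\le\ell$. By (18) and (19), $\|\Psi(t)\|_{L_2}\le e^{O(K)}$ on these circles. Cauchy's formula and Minkowski's inequality yield

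$$\|\widehat E_\omega\|_{L_2}\le e^{O(K)}\prod_j\sum_{k=0}^{K_j}2^{jdk}\le e^{O(K)}\,2^{\sum_j(jd+1)K_j}=e^{O(K)}.$$

The last step uses $\sum_j(jd+1)K_j=O(K+\log^3K)$. The constants in these exponents do not depend on $c_0$ or $c_3$. Taking $c_0$ small therefore ensures $E\Gamma(z)^2\le\delta^2n^{\epsilon/2}$.

Truncation at $\tau$ changes the mean by at most $E\Gamma(z)^2/\tau\lesssim h^sn^{-\epsilon/2}$. Together with (20) and the definition of $f^z$, this proves the lemma. ∎

### C.5 The Total Error

Regular points contribute $O(h^s/\ell)=O(\psi_n)$ to the bias of (5). At any other point, the bias is at most $|\tilde g-g_*|+\tau$. By (16) and (17), these points contribute

$$O\big((n\ell^3)^{-\beta}+\ell\tau h^\kappa\big).$$

The value $\Gamma(z)$ uses only second-batch points in the dyadic cube of side $h$ containing $z$. The integrals of $[\Gamma]_\tau$ over these cubes are thus independent and bounded by $\tau h^d$. The standard deviation of (5) is at most $\tau h^{d/2}\le\tau h^\kappa$.

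Projection onto $[0,1]$ does not increase the error, and the excluded events contribute $O(1/n)$. Applying (10) completes the proof. ∎
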